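\documentclass[a4paper,10pt]{article}
\usepackage{fullpage}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\db}{\mathbf{db}}
\newcommand{\rep}{\mathbf{r}}
\newcommand{\sep}{\mathbf{s}}
\newcommand{\trap}{\mathbf{t}}
\newcommand{\pos}{\mathbf{w}}
\newcommand{\block}{\mathbf{b}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\vars}[1]{\mathsf{vars}(#1)}
\newcommand{\key}[1]{\mathsf{key}(#1)}
\newcommand{\cqa}[1]{\mathsf{CERTAINTY}(#1)}
\newcommand{\att}{\rightsquigarrow}
\newcommand{\natt}{\not\rightsquigarrow}
\newcommand{\cFO}{\mathbf{FO}}
\newcommand{\cL}{\mathbf{L}}
\newcommand{\cP}{\mathbf{P}}
\newcommand{\coNP}{\mathbf{coNP}}

\title{A Short Proof of the Trichotomy in Certain Query Answering\\ for Self-Join-Free Conjunctive Queries}
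\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A repair of a database keeps one tuple from every group of tuples that share a primary key value.
For a fixed Boolean query $q$, the problem $\cqa{q}$ is to decide whether all repairs of a given database satisfy $q$.
Koutris and Wijsen proved that if $q$ is a self-join-free Boolean conjunctive query, then this problem is in $\cFO$, or is $\cL$-hard and in $\cP$, or is $\coNP$-complete, and that the attack graph of $q$ tells which case applies.
We give a short, self-contained proof of this trichotomy.
The main simplification concerns membership in $\cP$.
Whenever a local consistency test succeeds, we build a falsifying repair by choosing tuples one at a time, in an order that ensures that only the last few choices can contribute to making the query true.
\end{abstract}

\section{Introduction}\label{sec:intro}

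When primary keys are not enforced, the tuples of a relation fall into \emph{blocks}, one for each key value.
Choosing one tuple in every block gives a \emph{repair}.
A Boolean query is \emph{certain} if it holds however these choices are made.
Each Boolean query $q$ thus determines a decision problem.
\begin{center}
\fbox{\begin{tabular}{ll}
\textsc{Problem:} & $\cqa{q}$\\
\textsc{Input:} & a database $\db$ that may violate its primary keys\\
\textsc{Question:} & Is $q$ certain in $\db$?
\end{tabular}}
\end{center}

Koutris and Wijsen~\cite{KW15,KW17} classified these problems for all self-join-free Boolean conjunctive queries.
Depending on the cycles in the \emph{attack graph} of $q$, the problem is in $\cFO$, is $\cL$-hard and in $\cP$, or is $\coNP$-complete.
Most of their work goes into membership in $\cP$.
They add consistent relations to the data model, reduce to simple keys, saturate the query, find a suitable cycle in its Markov graph, and dissolve that cycle by analyzing a graph built from a purified database.
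Every transformation must be shown to preserve both the answer and the absence of strong attack cycles.
Figueira, Padmanabha, Segoufin, and Sirangelo~\cite{FPSS} later found a very simple fixpoint algorithm for the same queries, but they describe its correctness proof as ``arguably as complex'' as the original one.

In this paper, we prove the whole trichotomy of~\cite{KW15}, with composite keys, constants, and repeated variables allowed.
The proof has three ingredients.
\begin{itemize}
\item
\emph{One decomposition serves both upper bounds.}
Let $p\subseteq q$ be a set of atoms that is not attacked from outside.
Call an instantiation of $p$ in the database a \emph{trap} if it makes the rest of the query certain.
Then $q$ is certain exactly when no repair avoids all traps (Lemma~\ref{lem:traps}).
Taking $p$ to be a single atom yields the first-order case.
\item
\emph{Traps can be avoided greedily.}
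Suppose that the attack graph has no strong cycle and that $p$ is an initial strong component.
After a tuple has been chosen, there is an unvisited block that meets all surviving traps through that tuple (Lemma~\ref{lem:next}).
If we always visit such a block next, then a trap that contains one chosen tuple can survive only by containing all later ones.
It therefore suffices to watch the last $|p|$ choices.
This proves the correctness of a fixpoint algorithm that is essentially the one of~\cite{FPSS}.
\item
\emph{One encoding serves both lower bounds.}
The valuations used in~\cite{KW15} can be checked one coordinate at a time, without case analysis (Lemma~\ref{lem:encode}).
\end{itemize}
The second ingredient is the main new point.
No earlier result on certain query answering is assumed.
The proof of the trichotomy imports only the hardness of satisfiability and of reachability in forests.

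\paragraph{Organization}
Section~\ref{sec:related} describes earlier proofs and what we take from them.
Section~\ref{sec:prelim} fixes notation.
Section~\ref{sec:attack} recalls attack graphs and states the trichotomy as Theorem~\ref{thm:main}.
Sections~\ref{sec:fo}, \ref{sec:hard}, and~\ref{sec:ptime} treat first-order expressibility, $\coNP$-completeness, and membership in $\cP$.
Three elementary lemmas on attack graphs are proved in the appendix.

\section{Related Work}\label{sec:related}

Repairs and consistent answers were introduced in~\cite{ABC}, and the classification of self-join-free queries under primary keys began with~\cite{FM}.
Attack graphs are due to Wijsen~\cite{W12}.
Dichotomies for two atoms~\cite{KP} and for simple keys~\cite{KS} preceded the trichotomy.
Koutris and Wijsen~\cite{KW19} subsequently improved $\cP$ to $\cL$, again using saturation and the elimination of cycles.
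We do not reprove that improvement.

The work closest to our polynomial-time argument is~\cite{FPSS}.
The algorithm in Section~\ref{sec:ptime} is a minor variant of theirs, phrased in terms of strategies as in the existential pebble game~\cite{KV}.
Their proof also treats groups of mutually determined atoms in turn, and also extracts a sequence of facts from a failure of the algorithm.
It works from a semantic condition on the query, and carries along a sequence of minimal repairs that are modified as the facts are produced.
In our proof, minimal repairs occur only in Lemma~\ref{lem:traps}, which the first-order case needs anyway, and the sequence of facts is built without revising any choice.
Following keys from block to block to obtain harmless facts is an idea present in~\cite{W13,KS,KW15,KW19}, where it is done along cycles derived from the query.
Here the next block is found directly in the data.

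Outside Section~\ref{sec:ptime}, we mostly streamline~\cite{KW15}.
Lemmas~\ref{lem:oneway}--\ref{lem:residual} are versions of lemmas in that paper.
The exchange of one fact in the proof of Lemma~\ref{lem:traps} comes from~\cite{W12,KW15}, and the minimal repairs used there are akin to the frugal repairs of~\cite{KS,KW15}.
The valuations in Lemma~\ref{lem:encode} and the use of forests for $\cL$-hardness are taken from~\cite{KW15}; see also~\cite{W13}.
Our encoding of satisfiability follows the reductions for two-atom queries in~\cite{FM,KP}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Atoms and valuations}
Every relation name has a fixed arity, and its primary key is a fixed nonempty initial segment of its positions.
An \emph{atom} has the form $F=R(\underline{\vec{s}},\vec{t})$, where $\vec{s}$ and $\vec{t}$ are sequences of variables and constants, and $\vec{s}$ fills the primary key.
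We write $\key{F}$ for the set of variables in $\vec{s}$ and $\vars{F}$ for the set of all variables in $F$.
The latter notation extends to sets of atoms.
A \emph{fact} is an atom without variables.
Two facts are \emph{key-equal} if they have the same relation name and the same primary key value.
A \emph{valuation} over a set $X$ of variables maps $X$ to constants.
It acts on atoms and sets of atoms by substitution, leaving all other symbols unchanged.

\paragraph{Databases, blocks, and repairs}
A \emph{database} $\db$ is a finite set of facts.
Its \emph{blocks} are its classes under key-equality.
A set of facts is \emph{consistent} if it has no two distinct key-equal facts.
A \emph{repair} of $\db$ is a subset with exactly one fact from each block.
Consistency will be used in the following form, where $H$ is any atom.
\begin{equation}\label{eq:agree}
\text{Valuations that agree on $\key{H}$ and map $H$ into the same consistent set agree on $\vars{H}$.}
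\end{equation}

\paragraph{Queries}
A \emph{self-join-free Boolean conjunctive query}, from now on simply a \emph{query}, is a finite set $q$ of atoms with pairwise distinct relation names.
An \emph{embedding} of $q$ in a set $\rep$ of facts is a valuation $\theta$ over $\vars{q}$ with $\theta(q)\subseteq\rep$.
The set $\rep$ \emph{satisfies} $q$ if an embedding exists, and \emph{falsifies} $q$ otherwise.
In particular, every set satisfies the empty query.
We call $q$ \emph{certain in $\db$} if all repairs of $\db$ satisfy $q$.
For $p\subseteq q$, let $\db_{p}$ be the set of facts of $\db$ whose relation name occurs in $p$.

\paragraph{Closed sets}
A set $Y$ of variables is \emph{$q$-closed} if $\key{H}\subseteq Y$ implies $\vars{H}\subseteq Y$ for every $H\in q$.
Intersections of $q$-closed sets are $q$-closed.
The least $q$-closed superset of $X$ is the usual closure of $X$ under the functional dependencies $\key{H}\rightarrow\vars{H}$ with $H\in q$.

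\section{Attack Graphs}\label{sec:attack}

Let $q$ be a query and $F\in q$. Define
\begin{align*}
F^{+} &:= \text{the least $(q\setminus\{F\})$-closed superset of $\key{F}$},\\
F^{\boxplus} &:= \text{the least $q$-closed superset of $\key{F}$}.
\end{align*}
The atom $F$ \emph{attacks} an atom $G\neq F$, written $F\att G$, if there is a sequence of atoms of $q$ from $F$ to $G$ in which any two consecutive atoms share a variable outside $F^{+}$.
Such a sequence is a \emph{witness} for the attack.
The \emph{attack graph} has the atoms of $q$ as vertices and the attacks as edges.
The attack $F\att G$ is \emph{weak} if $\key{G}\subseteq F^{\boxplus}$, or equivalently $G^{\boxplus}\subseteq F^{\boxplus}$, and is \emph{strong} otherwise.
A cycle is \emph{strong} if at least one of its attacks is strong.
An \emph{initial strong component} is a strongly connected component that no edge enters.
Every nonempty finite directed graph has one.

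\begin{example}\label{ex:running}
The following query is adapted from~\cite{KW15}, where it illustrates the need for saturation:
\[
q=\{R(\underline{x},y),\ S_{1}(\underline{y},z),\ S_{2}(\underline{y},z),\ T(\underline{x,z},w),\ U(\underline{w},x)\}.
\]
Here $R^{+}=\{x\}$, $U^{+}=\{w\}$, $T^{+}=\{x,y,z\}$, and $S_{1}^{+}=S_{2}^{+}=\{y,z\}$.
Each of $R$ and $U$ attacks all other atoms, $T$ attacks only $U$, and $S_{1}$ and $S_{2}$ attack nothing.
No attack is strong, and $\{R,T,U\}$ is an initial strong component.
\end{example}

\begin{theorem}[Trichotomy Theorem of Koutris and Wijsen]\label{thm:main}
For every self-join-free Boolean conjunctive query $q$, the problem $\cqa{q}$ is
\begin{enumerate}
\item in $\cFO$, if the attack graph of $q$ has no cycle;
\item in $\cP$ and $\cL$-hard, if the attack graph of $q$ has a cycle but no strong cycle;
\item $\coNP$-complete, if the attack graph of $q$ has a strong cycle.
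\end{enumerate}
\end{theorem}

The theorem follows from Theorems~\ref{thm:fo}, \ref{thm:hard}, and~\ref{thm:ptime} below.
It is effective, since the attack graph and its strong attacks can be computed from $q$.

For $F\in q$, let $q_{F}:=\{F\}\cup\{G\in q\mid F\att G\}$.
We record two immediate consequences of the definitions:
\begin{gather}
\vars{q_{F}}\cap\vars{q\setminus q_{F}}\subseteq F^{+};\label{eq:cut}\\
\text{if $F\att G$, then $\vars{F}\nsubseteq F^{+}$ and $\key{G}\nsubseteq F^{+}$.}\label{eq:ends}
\end{gather}
Indeed, a variable violating~\eqref{eq:cut} would extend a witness to an atom outside $q_{F}$.
For~\eqref{eq:ends}, both ends of a witness contain a variable outside $F^{+}$, and $F^{+}$ is $\{G\}$-closed.

The next three lemmas are proved in Appendix~\ref{app:attack}.

\begin{lemma}\label{lem:oneway}
Let $F,G$ be atoms of a query $q$. If $F\att G$ and $G\natt F$, then $q_{G}\subsetneq q_{F}$.
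\end{lemma}

\begin{lemma}\label{lem:two}
An attack graph with a cycle has a cycle of length two.
An attack graph with a strong cycle has a strong cycle of length two.
\end{lemma}

\begin{lemma}\label{lem:residual}
Let $q$ be a query, $p\subseteq q$, and $F,G\in q\setminus p$.
Let $\tau$ be a valuation over $\vars{p}$.
If $\tau(F)$ attacks $\tau(G)$ in the query $\tau(q\setminus p)$, then $F$ attacks $G$ in $q$.
If the former attack is strong, then so is the latter.
\end{lemma}

\section{First-Order Expressibility}\label{sec:fo}

\begin{theorem}\label{thm:fo}
Let $q$ be a self-join-free Boolean conjunctive query.
Then $\cqa{q}$ is $\cL$-hard if the attack graph of $q$ has a cycle, and is in $\cFO$ otherwise.
\end{theorem}

The hardness holds under first-order reductions.
Since parity is in $\cL$ but not in $\mathbf{AC}^{0}$~\cite{FSS}, acyclicity is thus necessary as well as sufficient for membership in $\cFO$.

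\subsection{Necessary Condition}

Both lower bounds go through the following combinatorial problem.

\begin{definition}
Let $\Omega$ be a finite set of triples.
A \emph{selection} for $\Omega$ is a pair of maps $f,g$ as follows.
\begin{itemize}
\item For each $a$ that begins a triple of $\Omega$, the value $f(a)$ satisfies $(a,f(a),c)\in\Omega$ for some $c$.
\item For each pair $(b,c)$ that ends a triple of $\Omega$, the value $g(b,c)$ satisfies $(g(b,c),b,c)\in\Omega$.
\end{itemize}
A \emph{collision} of the selection is a triple $(a,b,c)\in\Omega$ with $f(a)=b$ and $g(b,c)=a$.
\end{definition}

\begin{lemma}\label{lem:encode}
Let $q$ be a query with atoms $F\att G\att F$.
There is a first-order computable map from finite sets $\Omega$ of triples to databases $\db(\Omega)$ with the following property.
Suppose that $F\att G$ is strong, or that all triples of $\Omega$ have the same third coordinate.
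Then $q$ is certain in $\db(\Omega)$ if and only if every selection for $\Omega$ has a collision.
\end{lemma}

\begin{proof}
Put $Y_{1}=G^{+}$, $Y_{2}=F^{+}$, and $Y_{3}=F^{\boxplus}$.
For $\omega\in\Omega$ and $u\in\vars{q}$, let $\theta_{\omega}(u)$ be the triple obtained from $\omega$ by overwriting coordinate $i$ with $\bot$ for every $i$ such that $u\in Y_{i}$.
Treating triples as constants, define
\[
\db(\Omega):=\bigcup_{\omega\in\Omega}\theta_{\omega}(q).
\]
For fixed $q$, this is a first-order construction.

Say that a set $X$ of variables \emph{shows} coordinate $i$ if $X\nsubseteq Y_{i}$.
Then $\theta_{\omega}$ and $\theta_{\omega'}$ agree on $X$ exactly when $\omega$ and $\omega'$ agree on the coordinates that $X$ shows.
From the definitions and~\eqref{eq:ends} we read off the blocks of $\db(\Omega)$.
\begin{itemize}
\item
For $H\in q\setminus\{F,G\}$, every $Y_{i}$ is $\{H\}$-closed, so $\key{H}$ and $\vars{H}$ show the same coordinates.
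Hence the blocks of $H$-facts are singletons.
\item
The set $\key{F}$ shows only coordinate~1, and $\vars{F}$ shows exactly coordinates~1 and~2.
Hence the $F$-facts correspond to the pairs $(a,b)$ that begin a triple, and are grouped into blocks by $a$.
\item
The set $\key{G}$ shows coordinate~2 but not~1, and $\vars{G}$ shows both.
If $F\att G$ is strong, both sets show coordinate~3; otherwise that coordinate is constant.
Hence the $G$-facts correspond to the triples $(a,b,c)$, and are grouped into blocks by $(b,c)$.
\end{itemize}
Thus repairs correspond bijectively to selections.
Let the repair $\rep$ correspond to $f,g$.
If $\omega$ is a collision, then $\theta_{\omega}(q)\subseteq\rep$.

Conversely, let $\theta$ embed $q$ in $\rep$.
As $q$ is self-join-free, for each $H\in q$ there is $\omega_{H}\in\Omega$ with $\theta(H)=\theta_{\omega_{H}}(H)$.
If $H$ and $H'$ share a variable outside $Y_{i}$, then $\omega_{H}$ and $\omega_{H'}$ agree on coordinate $i$.
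Following witnesses for $G\att F$ and $F\att G$, we find that $\omega_{F}$ and $\omega_{G}$ agree on coordinates~1 and~2.
Since $\theta(F),\theta(G)\in\rep$, the triple $\omega_{G}$ is a collision.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:fo}]
By Lemma~\ref{lem:two}, there are atoms $F\att G\att F$.
We reduce from the following $\cL$-hard problem~\cite{CM}: given an undirected forest of exactly two trees, each with at least one edge, and vertices $u\neq v$, decide whether $u$ and $v$ are in the same tree.\footnote{Hardness holds under first-order reductions with the usual built-in arithmetic. Take a deterministic logspace machine with a step counter. Join each configuration to its successor or, if it has none, to one of two new vertices \emph{yes} and \emph{no}, according to whether it accepts. Let $u$ be the initial configuration and let $v$ be \emph{yes}.}

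Form the bipartite incidence graph of the forest, with the vertices of the forest on the left and its edges on the right.
Add two new nodes on the right, each adjacent to both $u$ and $v$.
This creates a cycle of length four.
Let $\Omega$ contain $(a,b,0)$ whenever the left node $a$ is adjacent to the right node $b$.
In a selection, every node picks a neighbor, and a collision is a pair of nodes that pick each other.

If $u$ and $v$ are in the same tree, then the other tree yields a component with more nodes than edges.
Every selection has a collision in that component.
Otherwise the bipartite graph is connected.
Let the nodes on the 4-cycle pick their successors around it, and let every other node pick a neighbor closer to the cycle.
This selection has no collision.
By Lemma~\ref{lem:encode}, $q$ is certain in $\db(\Omega)$ exactly when $u$ and $v$ are in the same tree.
\end{proof}

\subsection{Sufficient Condition}

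\begin{definition}
Let $q$ be a query, $p\subseteq q$, and $\db$ a database.
A \emph{$p$-trap} is a set $\tau(p)\subseteq\db$, where $\tau$ is a valuation over $\vars{p}$ such that $\tau(q\setminus p)$ is certain in $\db$.
\end{definition}

A $p$-trap has exactly $|p|$ facts, one for each relation name in $p$.

\begin{lemma}\label{lem:traps}
Let $q$ be a query, and let $p\subseteq q$ be such that no atom of $q\setminus p$ attacks an atom of $p$.
For every database $\db$, the following are equivalent:
\begin{enumerate}
\item $q$ is certain in $\db$;
\item every repair of $\db_{p}$ includes a $p$-trap.
\end{enumerate}
\end{lemma}

\begin{proof}
\framebox{$2\implies1$}
Every repair of $\db$ includes some $p$-trap $\tau(p)$ and satisfies $\tau(q\setminus p)$, so it satisfies $q$.

\framebox{$1\implies2$}
Let $\sep$ be a repair of $\db_{p}$.
For a repair $\rep\supseteq\sep$ of $\db$, let $M(\rep)$ be the set of restrictions to $\vars{p}$ of the embeddings of $q$ in $\rep$.
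Let $M$ be minimal under inclusion among these sets.
As $q$ is certain, we can pick $\tau\in M$.
Then $\tau(p)\subseteq\sep$, and we claim that $\tau(q\setminus p)$ is certain in $\db$.

Suppose that a repair $\rep^{*}$ of $\db$ falsifies $\tau(q\setminus p)$.
Among the repairs $\rep\supseteq\sep$ with $M(\rep)=M$, take one that shares as many facts as possible with $\rep^{*}$.
Let $\mu$ be an embedding of $q$ in $\rep$ that extends $\tau$.
Some $G\in q\setminus p$ has $\mu(G)\notin\rep^{*}$.
Obtain the repair $\rep'\supseteq\sep$ from $\rep$ by replacing $\mu(G)$ with the key-equal fact $B$ of $\rep^{*}$.
We show that $M(\rep')\subseteq M$.
By minimality this gives $M(\rep')=M$, which contradicts the choice of $\rep$.

Let $\theta$ embed $q$ in $\rep'$.
As $q$ is self-join-free, $\theta(q\setminus\{G\})\subseteq\rep$.
If $\theta(G)\neq B$, then $\theta$ embeds $q$ in $\rep$, and its restriction is in $M$.
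Otherwise $\theta$ and $\mu$ agree on $\key{G}$.
By~\eqref{eq:agree}, the set of variables on which they agree is $(q\setminus\{G\})$-closed, so it includes $G^{+}$.
By~\eqref{eq:cut}, there is then a valuation that equals $\mu$ on $\vars{q_{G}}$ and equals $\theta$ on $\vars{q\setminus q_{G}}$.
This valuation embeds $q$ in $\rep$.
It agrees with $\theta$ on $\vars{p}$, because $p\subseteq q\setminus q_{G}$.
So the restriction of $\theta$ is again in $M$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:fo}]
List the atoms of $q$ as $F_{1},\dots,F_{n}$ so that no atom attacks an earlier one.
Write $F_{i}=R_{i}(\underline{\vec{s}_{i}},\vec{t}_{i})$, and let $\vec{x}_{i}$ list the variables of $F_{i}$ that occur in no earlier atom.
With fresh variables $\vec{v},\vec{w}$ at each level, define $\varphi_{n+1}:=\mathbf{true}$ and
\[
\varphi_{i}:=\exists\vec{v}\,\Bigl(\exists\vec{w}\,R_{i}(\underline{\vec{v}},\vec{w})\ \land\
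\forall\vec{w}\,\bigl(R_{i}(\underline{\vec{v}},\vec{w})\rightarrow
\exists\vec{x}_{i}\,(\vec{v}=\vec{s}_{i}\land\vec{w}=\vec{t}_{i}\land\varphi_{i+1})\bigr)\Bigr).
\]
We show by downward induction on $i$ that $\varphi_{i}$ holds in $\db$ under a valuation $\tau$ of $\vec{x}_{1},\dots,\vec{x}_{i-1}$ if and only if the query $q'=\tau(\{F_{i},\dots,F_{n}\})$ is certain in $\db$.
This is clear for $i=n+1$.
For $i\leq n$, let $p=\{\tau(F_{i})\}\subseteq q'$.
By the induction hypothesis, $\varphi_{i}$ says that $\db_{p}$ has a block in which every fact forms a $p$-trap for $q'$.
Equivalently, every repair of $\db_{p}$ includes a $p$-trap.
By Lemma~\ref{lem:residual}, $\tau(F_{i})$ is unattacked in $q'$, so Lemma~\ref{lem:traps} completes the step.
Hence the sentence $\varphi_{1}$ defines $\cqa{q}$.
\end{proof}

\section{Intractability Result}\label{sec:hard}

\begin{theorem}\label{thm:hard}
For every self-join-free Boolean conjunctive query $q$ whose attack graph has a strong cycle, $\cqa{q}$ is $\coNP$-complete.
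\end{theorem}

\begin{proof}
A falsifying repair can be verified in polynomial time, so the problem is in $\coNP$.
By Lemma~\ref{lem:two}, there are atoms $F\att G\att F$ with $F\att G$ strong.

Let $\psi$ be a propositional formula in conjunctive normal form with no empty clause.
By adding the clauses $x\lor\neg x$, we may assume that both literals of every variable occur.
Put
\[
\Omega:=\{(\ell,0,C)\mid\text{$\ell$ is a literal of the clause $C$}\}\ \cup\
\{(\ell,1,x)\mid\text{$x$ is a variable of $\psi$ and $\ell\in\{x,\neg x\}$}\}.
\]
In a selection, $f$ is an arbitrary map from literals to $\{0,1\}$, while $g$ picks a literal from each clause and from each pair $\{x,\neg x\}$.
Given $f$, we can choose $g$ without collisions exactly when every clause has a literal with value~1 and every pair has a literal with value~0.
This says that the literals with value~1 meet every clause and include no complementary pair.
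Such an $f$ exists if and only if $\psi$ is satisfiable.
By Lemma~\ref{lem:encode}, $q$ is certain in $\db(\Omega)$ if and only if $\psi$ is unsatisfiable.
\end{proof}

\section{Polynomial Tractability}\label{sec:ptime}

\begin{theorem}\label{thm:ptime}
For every self-join-free Boolean conjunctive query $q$ whose attack graph has no strong cycle, $\cqa{q}$ is in $\cP$.
\end{theorem}

\paragraph{Road map}
Section~\ref{sec:test} describes a polynomial-time test that succeeds whenever a falsifying repair exists.
Section~\ref{sec:next} provides the order in which blocks will be visited.
Section~\ref{sec:final} uses this order to show that, in the absence of strong cycles, the test succeeds only if a falsifying repair exists.

\subsection{A Local Consistency Test}\label{sec:test}

\begin{definition}
A \emph{strategy against $q$ in $\db$} is a nonempty family $\calW$ of subsets of $\db$ such that for every $\pos\in\calW$:
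\begin{itemize}
\item[(S1)] $|\pos|\leq|q|$, and $\pos$ falsifies $q$;
\item[(S2)] every subset of $\pos$ is in $\calW$; and
\item[(S3)] if $|\pos|<|q|$, then every block of $\db$ contains a fact $A$ with $\pos\cup\{A\}\in\calW$.
\end{itemize}
\end{definition}

If a repair falsifies $q$, then its subsets of size at most $|q|$ form a strategy.

For fixed $q$, the existence of a strategy can be decided in polynomial time.
Start from the polynomially many sets that satisfy (S1), and repeatedly delete a set that violates (S2) or (S3) with respect to the current family.
No member of any strategy is ever deleted, and the final family is a strategy unless it is empty.

\subsection{Choosing the Next Block}\label{sec:next}

\begin{lemma}\label{lem:next}
Let $q$ be a query, and let $p\subseteq q$ be such that $\key{G}\subseteq F^{\boxplus}$ for all $F,G\in p$.
Let $\db$ be a database, and let $\sep$ be a consistent subset of $\db_{p}$ that is not a repair of $\db_{p}$ and includes no $p$-trap.
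Then for every $A\in\sep$, some block of $\db_{p}$ is disjoint from $\sep$ and meets every $p$-trap $\trap$ such that $A\in\trap$ and $\sep\cup\trap$ is consistent.
\end{lemma}

\begin{proof}
Let $\calT$ be the set of these traps.
If $\calT$ is empty, any block of $\db_{p}$ disjoint from $\sep$ will do.
So assume that $\calT\neq\emptyset$, and suppose that no block is as required.

Fix any repair $\rep$ of $\db$.
By the definition of a trap, each $\trap\in\calT$ has a valuation $\theta_{\trap}$ over $\vars{q}$ with
\[
\theta_{\trap}(p)=\trap\qquad\text{and}\qquad\theta_{\trap}(q\setminus p)\subseteq\rep.
\]
Let $Y$ be the set of variables on which all the $\theta_{\trap}$ agree, and consider an atom $H\in q$ with $\key{H}\subseteq Y$.
\begin{itemize}
\item If $H\notin p$, then all the facts $\theta_{\trap}(H)$ are in $\rep$.
\item If $H\in p$, then all the facts $\theta_{\trap}(H)$ are in $\sep$.
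Indeed, they lie in a single block.
That block meets every trap of $\calT$, so by supposition it meets $\sep$.
Since $\sep\cup\trap$ is consistent, $\theta_{\trap}(H)$ is the fact of $\sep$ in that block.
\end{itemize}
In both cases, \eqref{eq:agree} gives $\vars{H}\subseteq Y$.
So $Y$ is $q$-closed.

Let $F\in p$ be the atom with the relation name of $A$.
Every $\theta_{\trap}$ maps $F$ to $A$, so $\key{F}\subseteq Y$, and hence $F^{\boxplus}\subseteq Y$.
The second case above therefore applies to every $H\in p$.
But then $\sep$ includes every trap of $\calT$, a contradiction.
\end{proof}

\begin{example}
In Example~\ref{ex:running}, let $p=\{R,T,U\}$.
A subset $\{R(\underline{a},b),T(\underline{a,c},d),U(\underline{d},a)\}$ of $\db$ is a $p$-trap exactly when $\{S_{1}(\underline{b},c)\}$ and $\{S_{2}(\underline{b},c)\}$ are blocks of $\db$.
All traps through a fact $R(\underline{a},b)$ thus have the same value $c$, although $c$ does not occur in that fact.
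They all meet the $T$-block with key $(a,c)$, which is the block to visit next if $\sep=\{R(\underline{a},b)\}$ and such traps exist.
\end{example}

\subsection{The Proof of Theorem~\ref{thm:ptime}}\label{sec:final}

By Section~\ref{sec:test}, it suffices to prove the following lemma.

\begin{lemma}\label{lem:complete}
Let $q$ be a query whose attack graph has no strong cycle.
If there is a strategy against $q$ in a database $\db$, then $q$ is not certain in $\db$.
\end{lemma}

\begin{proof}
We use induction on $|q|$.
By (S1), there is no strategy against the empty query.
So let $q\neq\emptyset$, and let $\calW$ be a strategy against $q$ in $\db$.
Let $p$ be an initial strong component of the attack graph, and put $k=|p|$.
Every attack within $p$ lies on a cycle and is therefore weak.
Following a path of attacks from $F$ to $G$, we get $\key{G}\subseteq G^{\boxplus}\subseteq F^{\boxplus}$ for all $F,G\in p$.
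Thus $p$ satisfies the hypotheses of Lemmas~\ref{lem:traps} and~\ref{lem:next}.

\textbf{No $p$-trap belongs to $\calW$.}
Let $\tau$ be a valuation over $\vars{p}$ with $\tau(p)\in\calW$.
The query $q'=\tau(q\setminus p)$ has $|q|-k$ atoms, and its attack graph has no strong cycle by Lemma~\ref{lem:residual}.
The family
\[
\{\pos\subseteq\db\ \mid\ |\pos|\leq|q|-k\text{ and }\pos\cup\tau(p)\in\calW\}
\]
contains $\emptyset$ and inherits (S2) and (S3) from $\calW$.
Its members falsify $q'$, for if $\pos$ satisfies $q'$, then $\pos\cup\tau(p)$ satisfies $q$.
It is therefore a strategy against $q'$, and $q'$ is not certain in $\db$ by the induction hypothesis.

\textbf{Some repair of $\db_{p}$ includes no $p$-trap.}
We choose facts $A_{1},A_{2},\dots$ from pairwise distinct blocks of $\db_{p}$, and write $\sep_{i}=\{A_{1},\dots,A_{i}\}$.
After $n$ choices, the following will hold:
\begin{itemize}
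\item[(a)] the last $\min(n,k)$ facts form a member of $\calW$; and
\item[(b)] for $1\leq i<n$, the block of $A_{i+1}$ meets every $p$-trap $\trap$ such that $A_{i}\in\trap$ and $\sep_{i}\cup\trap$ is consistent.
\end{itemize}
Both conditions hold for $n=0$, since $\emptyset\in\calW$.

These conditions imply that $\sep_{n}$ includes no $p$-trap.
For suppose that $\trap\subseteq\sep_{n}$ is one.
If $A_{i}\in\trap$ and $i<n$, then $\trap$ meets the block of $A_{i+1}$ by~(b).
The only fact of $\sep_{n}$ in that block is $A_{i+1}$, so $A_{i+1}\in\trap$.
As $|\trap|=k$, it follows that $\trap$ consists of the last $k$ facts.
Then $\trap\in\calW$ by~(a), which we have just excluded.

If $\sep_{n}$ is not yet a repair of $\db_{p}$, let $\block$ be the block that Lemma~\ref{lem:next} provides for $\sep_{n}$ and $A_{n}$.
For $n=0$, let $\block$ be any block of $\db_{p}$.
By~(a) and (S2), the last $\min(n,k-1)$ facts form a member $\pos$ of $\calW$, and $|\pos|<|q|$.
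By (S3), we can choose $A_{n+1}\in\block$ with $\pos\cup\{A_{n+1}\}\in\calW$.
Now (a) and~(b) hold for $n+1$.

Every step uses a new block, so the process ends with a repair of $\db_{p}$ that includes no $p$-trap.
By Lemma~\ref{lem:traps}, $q$ is not certain in $\db$.
\end{proof}

This completes the proof of Theorem~\ref{thm:ptime}, and with it the proof of Theorem~\ref{thm:main}.

\section{Conclusion}

For self-join-free Boolean conjunctive queries, both upper bounds in the trichotomy come down to avoiding the traps of an initial strong component of the attack graph.
If the attack graph is acyclic, traps are single facts, and the question is first-order.
If it has no strong cycle, the blocks can be visited in an order in which only boundedly many past choices matter, and local consistency decides the question.
We leave open whether this order also leads to a short proof of the logspace bound of~\cite{KW19}.

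\appendix

\section{Proofs for Section~\ref{sec:attack}}\label{app:attack}

\subsection{Proof of Lemma~\ref{lem:oneway}}

\begin{proof}
Let $Y=G^{+}\cup\vars{q\setminus q_{G}}$.
By~\eqref{eq:cut}, we have $Y\cap\vars{q_{G}}\subseteq G^{+}$.
The set $Y$ is $(q\setminus\{G\})$-closed.
Indeed, an atom outside $q_{G}$ has all its variables in $Y$.
An atom of $q_{G}\setminus\{G\}$ with its key in $Y$ has its key in $G^{+}$, and hence all its variables in $G^{+}$.

It follows that $Y\cap F^{+}$ is $(q\setminus\{F,G\})$-closed.
This set is also $\{G\}$-closed, because $\key{G}\nsubseteq F^{+}$ by~\eqref{eq:ends}.
It includes $\key{F}$, because $F\notin q_{G}$.
Hence $F^{+}\subseteq Y$, and so $F^{+}\cap\vars{q_{G}}\subseteq G^{+}$.

All atoms in a witness for an attack $G\att H$ belong to $q_{G}$, so consecutive ones share a variable outside $F^{+}$.
Appending this witness to one for $F\att G$ shows that $H\in q_{F}$.
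Thus $q_{G}\subseteq q_{F}$, and the inclusion is strict because $F\notin q_{G}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:two}}

\begin{proof}
If there is no cycle of length two, then by Lemma~\ref{lem:oneway} the set $q_{F}$ shrinks strictly along every attack, so there is no cycle at all.

For the second claim, let $H_{0}\att H_{1}\att\dotsm\att H_{n}=H_{0}$ be a shortest strong cycle, with $H_{0}\att H_{1}$ strong.
Suppose that $n\geq3$.
Then $H_{1}\natt H_{0}$, so $H_{0}\att H_{2}$ by Lemma~\ref{lem:oneway}.
This attack lies on a shorter cycle, so it is weak.
If $H_{2}\att H_{1}$, that attack is weak for the same reason, and $H_{1}^{\boxplus}\subseteq H_{2}^{\boxplus}\subseteq H_{0}^{\boxplus}$ contradicts the strength of $H_{0}\att H_{1}$.
So $H_{2}\natt H_{1}$, and Lemma~\ref{lem:oneway} gives $H_{1}\att H_{3}$.
Omitting $H_{2}$ now yields a shorter strong cycle, a contradiction.
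\end{proof}

\subsection{Proof of Lemma~\ref{lem:residual}}

\begin{proof}
Let $X=\vars{p}$.
If $q_{0}\subseteq q\setminus p$ and $Y$ is $\tau(q_{0})$-closed, then $X\cup Y$ is $(p\cup q_{0})$-closed.
Hence
\[
F^{+}\subseteq X\cup\tau(F)^{+}\qquad\text{and}\qquad F^{\boxplus}\subseteq X\cup\tau(F)^{\boxplus},
\]
where the closures on the left are taken in $q$ and those on the right in $\tau(q\setminus p)$.
No variable of $\tau(q\setminus p)$ is in $X$.
By the first inclusion, a witness for $\tau(F)\att\tau(G)$ is therefore the image under $\tau$ of a witness for $F\att G$.
If $F\att G$ is weak, the second inclusion gives $\key{\tau(G)}=\key{G}\setminus X\subseteq\tau(F)^{\boxplus}$, so $\tau(F)\att\tau(G)$ is weak as well.
\end{proof}

\end{document}
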